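# Cross-Validation Error and the Spectrum of Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Turney showed that expected cross-validation error is at most expected training error plus expected instability. This paper gives a two-sided estimate that holds with high probability, for every algorithm and every loss, whether or not the testing inputs repeat the training inputs. Cross-validation error equals training error plus a self-instability term, up to a remainder of Hanson–Wright form. The exponential tail of the remainder is governed by the operator norm of a signed, data-dependent instability matrix. No stability assumption is needed, there is no logarithm of the sample size, and each term has the best possible order.

## 1 Introduction

The subject of this paper is the gap between the error of a model on its training set and its error on a testing set. Turney (1994) studied this gap for real-valued prediction at $n$ fixed inputs. The training and testing outputs are $y_1=f+\sigma z_1$ and $y_2=f+\sigma z_2$, where $f\in\mathbb R^n$ and the $2n$ noise values are independent samples from a standardized distribution. An algorithm turns outputs $y$ into fitted values $m(y)$. Its training error, cross-validation error and instability are

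$$e_t=m(y_1)-y_1,\qquad e_c=m(y_1)-y_2,\qquad e_s=m(y_2)-m(y_1).$$

Turney's main theorem states that

$$E\|e_c\|\le E\|e_t\|+E\|e_s\|.\tag{1}$$

This bound is one-sided, concerns averages only, and requires the two sets to share their inputs. Later work on algorithmic stability removed these restrictions for algorithms that respond little to the replacement of one example. In the strongest such bound that we know (Nguyen-Cung and Nguyen, 2026b), instability contributes a term of order $p\|\Omega\|_F$ at confidence $1-e^{-p}$. Here $\Omega_{ij}$ is the largest possible effect of example $j$ on loss $i$.

We improve this in two ways. The Frobenius norm is multiplied only by $\sqrt p$, and $p$ multiplies an operator norm. Moreover, the matrix of worst-case magnitudes is replaced by the matrix of effects that actually occur, with their signs. The signs matter: a projection has operator norm one, but the matrix of its absolute values can have norm of order $\sqrt n$.

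Section 2 proves the general result. Sections 3 and 4 specialize to regression and instance-based learning, and Section 4 also refutes a conjecture of Turney's. Section 5 treats new testing inputs. Section 6 shows by example that the bound is sharp, and that no bound based on magnitudes alone can match it. Section 7 discusses earlier work, and Section 8 lists open problems.

## 2 Cross-Validation Error

Let $Z=(Z_1,\dots,Z_n)$ be a training set and $Z'=(Z'_1,\dots,Z'_n)$ a testing set. Let the real number $\ell_i(Z;\zeta)$ be the loss of the model built from $Z$ on an example $\zeta$ in position $i$. The measurable functions $\ell_i$ are arbitrary. Put

$$\mathrm{Err}_t=\sum_i\ell_i(Z;Z_i),\qquad \mathrm{Err}_c=\sum_i\ell_i(Z;Z_i').$$

In Turney's setting, the loss $(m_i(y_1)-\zeta)^2$ gives $\mathrm{Err}_t=\|e_t\|^2$ and $\mathrm{Err}_c=\|e_c\|^2$.

For any function $X$ of $(Z,Z')$, let $X^{(j)}$ be its value after $Z_j$ and $Z'_j$ are swapped. With $\Gamma_i=\ell_i(Z;Z'_i)-\ell_i(Z;Z_i)$, define

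$$\Delta=\sum_i\frac{\Gamma_i+\Gamma_i^{(i)}}2,\qquad g_i=\frac{\Gamma_i-\Gamma_i^{(i)}}2,\qquad M_{ij}=\frac{g_i-g_i^{(j)}}2\ \ (i\ne j),\qquad M_{ii}=0.\tag{2}$$

We call $\Delta$ the *self-instability*. It measures how much each example lowers its own loss by joining the training set. We call $M$ the *instability matrix*. Its column $M_{\cdot j}$ records the effect of example $j$ on the other positions.

Write $[X]_q$ for the $q$-th root of the average of $|X|^q$ over all $2^n$ ways of swapping pairs. Let $\bar g_i$ be the average of $g_i$ over the swaps that leave pair $i$ alone. Define

$$B=\Big(\sum_i\bar g_i^2\Big)^{1/2},\qquad K_q=\Big(\sum_j\big[\|M_{\cdot j}\|\big]_q^2\Big)^{1/2},\qquad L_q=\big[\|M\|_{\rm op}\big]_q .$$

The term $B$ is the sampling scale, which is present even for an algorithm that ignores its data. For losses in $[0,b]$ it is at most $b\sqrt n$. Throughout, $C$ denotes a universal constant that may change from line to line.

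**Theorem 1:** For every algorithm, loss and data set, and every $p\ge2$,

$$\big[\mathrm{Err}_c-\mathrm{Err}_t-\Delta\big]_p\le C\,U_p,\qquad U_p=\sqrt p\,(B+K_{2p})+p\,L_{2p}.\tag{3}$$

Suppose also that the law of $(Z,Z')$ is unchanged by each swap. Then $\|\mathrm{Err}_c-\mathrm{Err}_t-\Delta\|_{L^p}\le C\|U_p\|_{L^p}$, and with probability at least $1-e^{-p}$,

$$|\mathrm{Err}_c-\mathrm{Err}_t-\Delta|\le C\,U_p.\tag{4}$$

*Proof:* Encode the swaps by $x\in\{-1,1\}^n$, where $x_j=-1$ means that pair $j$ is swapped. Since $g_i^{(i)}=-g_i$, the function $h_i(x)=x_ig_i(x)$ does not depend on $x_i$, and

$$\mathrm{Err}_c-\mathrm{Err}_t-\Delta=F(x):=\sum_ix_ih_i(x).$$

Identify $h=(h_1,\dots,h_n)$ with its multilinear extension, and let $J$ be its Jacobian. On the cube, $J_{ij}=x_ix_jM_{ij}$. Thus $J$ and $M$ have the same operator norm and the same column lengths.

Put $q=2p$ and $H_q=[\|h\|]_q$. We may assume $h\ne0$. For $t\ge1$, divide $h$ by $e^{t/q}\big(L_q+(H_q+K_q)/\sqrt t\big)$ and apply Lemma 1 below. On any set of uniform measure at least $e^{-t}$, the average of $F$ then has absolute value at most

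$$\Psi(t)=Ce^{t/q}\big(\sqrt t\,(H_q+K_q)+tL_q\big).$$

Hence each of $\{F>\Psi(t)\}$ and $\{F<-\Psi(t)\}$ has measure less than $e^{-t}$. So $|F|$ is stochastically dominated by $\Psi(1+Y)$, where $Y$ is standard exponential. Since $p/q=1/2$, integration gives

$$[F]_p\le C\big(\sqrt p\,(H_q+K_q)+pL_q\big).\tag{5}$$

To bound $H_q$, we use Theorem 2 of Boucheron *et al.* (2005). For a real function $X$ on the cube with mean $\bar X$, and $q\ge2$, it gives

$$[(X-\bar X)_+]_q\le C\sqrt q\,\Big[\Big(\sum_j(X-X^{(j)})_+^2\Big)^{1/2}\Big]_q .$$

Take $X=\|h\|$, and let $\hat h$ be a unit vector along $h(x)$. Then $X-X^{(j)}\le2x_j\langle\hat h,\partial_jh\rangle$, so the square root on the right is at most $2\|J\|_{\rm op}$. The mean of $h$ is $(\bar g_i)_i$, so the Poincaré inequality gives $\bar X\le B+K_q$. Therefore $H_q\le B+K_q+C\sqrt q\,L_q$, and (5) yields (3).

Finally, $U_p$ is unchanged by swaps. The $L^p$ bound follows by integrating the $p$-th power of (3). For (4), apply Markov's inequality over the swaps and then integrate. $\square$

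**Lemma 1:** Let $h:\mathbb R^n\to\mathbb R^n$ be multilinear, with $h_i$ independent of $x_i$ and with Jacobian $J$. Let $q\ge4$ and $t\ge1$. Suppose that, with averages taken uniformly over the cube,

$$e^{t/q}\big[\|J\|_{\rm op}\big]_q\le1,\qquad e^{2t/q}\sum_j\big[\|\partial_jh\|\big]_q^2\le t,\qquad e^{t/q}\big[\|h\|\big]_q\le\sqrt t.\tag{6}$$

If $x$ has a law $\nu$ with $\nu(x)\le e^t2^{-n}$, then $|E\langle x,h(x)\rangle|\le Ct$.

The proof erases the signs of $x$ at random times while smoothing $h$. Coordinates with long columns are erased and smoothed more slowly at first. We set up this construction before proving the lemma.

Define

$$c_j=\max\Big(\frac1n,\ e^{2t/q}\big[\|\partial_jh\|\big]_q^2\Big),\qquad\omega_j(s)=\min\Big(1,\frac s{c_j}\Big),\qquad a_j(s)=\int_0^s\omega_j(s')\,ds' .$$

Then

$$0<c_j\le1,\qquad\sum_jc_j\le2t,\qquad a_j\ge s\omega_j/2,\qquad a_j\ge s-1/2.\tag{7}$$

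For multilinear $\varphi$ and $\beta\in[0,\infty)^n$, put

$$D_j\varphi(\xi)=\xi_j\partial_j\varphi(\xi),\qquad P_\beta\varphi(\xi)=\varphi(e^{-\beta_1}\xi_1,\dots,e^{-\beta_n}\xi_n),\qquad N=N_s=\sum_j\omega_j(s)D_j .$$

These operators commute, $D_j^2=D_j$, and $\partial P_\beta/\partial\beta_j=-D_jP_\beta$.

Let $\theta\in[1/4,1/2]$. Take independent times $\tau_j$, independent of $x$, with $\Pr(\tau_j\ge s)=e^{-\theta a_j(s)}$. Put

$$\xi_j(s)=x_j\mathbf 1\{\tau_j\ge s\},\qquad\pi_j(s)=E\big(x_j\mid\xi_k(s),\,k\ne j\big),\qquad\mu_j=\pi_j\xi_j .$$

Note that $|\mu_j|\le1$. We use three smoothed versions of $h$:

$$u=P_{(1-\theta)a(s)}h,\qquad v=P_{a(4s)-\theta a(s)}h,\qquad w=u-v .$$

Inside an expectation at time $s$, polynomials are evaluated at $\xi(s)$. We write $E_s$ when the time needs emphasis. An integral without limits is over $0<s<\infty$. The central quantity is

$$Q(\theta)=\int E\|Nu\|^2 .$$

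The coefficients of $D_ju$ and $D_jv$ are $O(e^{-s/2})$, uniformly in $\theta$. This justifies the convergence of the quadratic integrals below and their differentiation in $\theta$.

*Proof of Lemma 1:* We rely on Lemmas 3 and 4, which are proven afterwards. Take $\theta=1/4$. Since $h_i$ does not depend on $x_i$,

$$G(s):=E\langle\xi,u\rangle=\sum_ie^{-\theta a_i}E\big(x_iP_ah_i(x)\big).$$

We have $G(0)=E\langle x,h(x)\rangle$, $G(\infty)=0$, and

$$-G'(s)=\sum_iE\,\xi_i(Nu)_i+\theta\sum_i\omega_iE\,\xi_iu_i .$$

Neither $u_i$ nor $(Nu)_i$ depends on $\xi_i$. We may therefore replace $\xi_i$ by $\pi_i\xi_i^2$, whose absolute value is $|\mu_i|$. By Cauchy–Schwarz,

$$|G(0)|\le\Big(\int E\|\mu\|^2\Big)^{1/2}\Big\{Q(1/4)^{1/2}+\Big(\int\sum_iE\,\xi_i^2u_i^2\Big)^{1/2}\Big\}.$$

Lemma 3 bounds the first integral by $Ct$, and Lemma 4 gives $Q(1/4)\le Ct$. For the last integral, $E\xi_i^2u_i^2=e^{-\theta a_i}Eu_i^2$. Jensen's inequality and the bound on $\nu$ give $E\|u\|^2\le e^{2t/q}[\|h\|]_q^2\le t$. By (7), the last integral is also at most $Ct$. $\square$

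**Lemma 2:** Let $\varphi$ and $\psi$ be multilinear. At each time,

$$E\langle D_j\varphi,D_j\psi\rangle=E\langle D_j\varphi,\psi\rangle-E\mu_j\langle D_j\varphi,\psi\rangle+E\mu_j^2\langle D_j\varphi,D_j\psi\rangle.\tag{8}$$

For $s\le s'$,

$$E_s\|P_{a(s')-\theta a(s)}\varphi\|^2\le E_{s'}\|P_{(1-\theta)a(s')}\varphi\|^2.\tag{9}$$

If $\psi=P_{(1-\theta)a(s)}\varphi$ with $\varphi$ held fixed, then

$$\partial_sE\|\psi\|^2=-2E\langle\psi,N\psi\rangle+\theta\sum_k\omega_kE\|D_k\psi\|^2,\qquad\partial_\theta E\|\psi\|^2=\sum_ka_kE\|D_k\psi\|^2.\tag{10}$$

*Proof:* All terms of (8) vanish when $j$ is erased. Otherwise, condition on the other coordinates of $\xi$. Write $D_j\varphi=x_j\varphi_1$ and $\psi=\psi_0+x_j\psi_1$. Then $(1-\mu_j)\langle D_j\varphi,\psi\rangle=(x_j-\pi_j)\langle\varphi_1,\psi\rangle$, which has conditional mean $(1-\pi_j^2)\langle\varphi_1,\psi_1\rangle$. This is (8).

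Given $x$ and $\xi(s)$, each visible coordinate survives until $s'$ independently, with probability $e^{-\theta(a_j(s')-a_j(s))}$. By multilinearity, the vector on the left of (9) is the conditional mean of the vector on the right. Jensen's inequality gives (9).

For (10), let coordinate $k$ be kept with probability $e^{-\alpha_k}$, and let $\psi=P_\beta\varphi$. Erasing $k$ changes $\psi$ to $\psi-D_k\psi$. Hence

$$\partial_{\alpha_k}E\|\psi\|^2=-2E\langle\psi,D_k\psi\rangle+E\|D_k\psi\|^2,\qquad\partial_{\beta_k}E\|\psi\|^2=-2E\langle\psi,D_k\psi\rangle.$$

Now substitute $\alpha=\theta a$ and $\beta=(1-\theta)a$. $\square$

The next lemma controls the error terms, including all those that arise because $\nu$ is not uniform.

**Lemma 3:** We have $\int E\|\mu\|^2\le Ct$. For $\varphi\in\{u,v,w\}$, each of the following is also at most $Ct$:

$$I_1=\int E\Big\|\sum_j\omega_j\mu_jD_j\varphi\Big\|^2,\qquad I_2=\int\frac1s\sum_j\omega_jE\mu_j^2\|D_j\varphi\|^2,$$

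$$I_3=\int s\sum_j\omega_jE\Big\|\sum_k\omega_k\mu_kD_jD_k\varphi\Big\|^2,\qquad I_4=\int\sum_{j,k}\omega_j\omega_kE\mu_k^2\|D_jD_k\varphi\|^2,$$

$$I_5=\int E\|(N_{4s}-N_s)\varphi\|^2 .$$

*Proof:* By the triangle inequality, it suffices to treat $u$ and $v$. Both have the form $P_{\beta(s)}h$, where $\beta_j$ is continuous and nondecreasing, $\beta_j(0)=0$, and $\beta_j\ge a_j/2$. Put $\eta_j=e^{-\beta_j}\xi_j$. Let $E^*$ average over independent signs $x_j^*$ with means $\eta_j$, so that $\psi(\eta)=E^*\psi(x^*)$ for multilinear $\psi$. Define

$$\Lambda=E^*\|J(x^*)\|_{\rm op}^2,\qquad\Lambda_k=E^*\|\partial_kh(x^*)\|^2,\qquad\bar\Lambda=\sup_s\Lambda(s).$$

We first show that

$$E\Lambda_k^2\le c_k^2,\qquad E\bar\Lambda^2\le4.\tag{11}$$

Let $E_0$ denote expectation when $x$ is uniform. Every $X\ge0$ satisfies $EX^2\le(e^tE_0X^{q/2})^{4/q}$. Under $E_0$ the vector $x^*$ is uniform, so Jensen's inequality gives the first bound.

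For the second bound, erase the coordinates again at independent times $\tau'_j$ with $\Pr(\tau_j'\ge s)=e^{-\beta_j(s)}$. Let $Y(s)$ be the $E_0$-conditional mean of $\|J(x)\|_{\rm op}^2$ given the signs that survive both erasures. Given all the times, $Y$ is a reverse martingale with finitely many steps. Also, $\Lambda(s)$ is the average of $Y(s)$ over $\tau'$. The inequalities of Jensen and Doob give $(E_0\bar\Lambda^{q/2})^{2/q}\le2[\|J\|_{\rm op}]_q^2$. With (6), this proves (11).

Next let $V=\sum_j\pi_j(\tau_j)^2$. Condition on the times and reveal the signs in decreasing order of $\tau_j$. Then $\pi_j(\tau_j)$ is the conditional mean of the next sign, so

$$2^n\nu(x)=\prod_j\big(1+\pi_j(\tau_j)x_j\big).$$

A sign $x_j$ with mean $\pi$ satisfies

$$E(1+\pi x_j)^{-1/2}=\tfrac12\big(\sqrt{1+\pi}+\sqrt{1-\pi}\big)\le e^{-\pi^2/8}.$$

Iterating gives $E\big((2^n\nu(x))^{-1/2}e^{V/8}\big)\le1$. Thus $Ee^{V/8}\le e^{t/2}$, and so $EV^2\le Ct^2$.

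The time $\tau_j$ has density $\theta\omega_je^{-\theta a_j}$, and coordinate $j$ is still visible at that time. Therefore

$$\theta\int\omega_jE\mu_j^2(1+\Lambda)=E\,\pi_j(\tau_j)^2\big(1+\Lambda(\tau_j)\big).$$

Sum over $j$, and use $\int(1-\omega_j)=c_j/2$. By (7), (11) and Cauchy–Schwarz,

$$\int E\|\mu\|^2(1+\Lambda)\le4E\,V(1+\bar\Lambda)+t\,E(1+\bar\Lambda)\le Ct.\tag{12}$$

This proves the first assertion.

We have $D_j\varphi(\xi)=\eta_j\partial_jh(\eta)$ and $\|J(\eta)\|_{\rm op}^2\le\Lambda$. So the integrands of $I_1$ and $I_5$ are at most $E\Lambda\|\mu\|^2$ and $\#\{j:c_j>s\}\,E\Lambda$ respectively. Both integrate to at most $Ct$.

For second differences, apply Bessel's inequality to the orthogonal functions $x^*_j-\eta_j$. For multilinear $\psi$ it gives

$$\sum_j(1-\eta_j^2)\|\partial_j\psi(\eta)\|^2\le E^*\|\psi(x^*)\|^2 .$$

Since $\eta_j^2\le e^{-a_j}$, we have $1-\eta_j^2\ge a_j\eta_j^2\ge s\omega_j\eta_j^2/2$. Hence

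$$s\sum_j\omega_j\eta_j^2\|\partial_j\psi(\eta)\|^2\le2E^*\|\psi(x^*)\|^2,\qquad s\omega_j\eta_j^2\le2.\tag{13}$$

Take $\psi=\sum_k\omega_k\mu_k\eta_k\partial_kh$, with the coefficients $\omega_k\mu_k\eta_k$ frozen. Then $E^*\|\psi\|^2\le\Lambda\|\mu\|^2$, and

$$\sum_k\omega_k\mu_kD_jD_k\varphi(\xi)=\eta_j\partial_j\psi(\eta)+\omega_j\mu_j\eta_j\partial_jh(\eta).$$

By (13), the integrand of $I_3$ is at most $8E\Lambda\|\mu\|^2$, and (12) applies.

Taking $\psi=\partial_kh$ in (13), and again separating the term $j=k$, gives $\sum_j\omega_j\|D_jD_k\varphi\|^2\le4\Lambda_k/s$. Also $\|D_k\varphi\|^2\le\Lambda_k$. So $I_2$ and $I_4/4$ are both at most

$$\int\sum_kE\,\mu_k^2\frac{\omega_k\Lambda_k}s\le\int E\|\mu\|^2+\sum_kc_k^2\int\frac{\omega_k^2}{s^2}=\int E\|\mu\|^2+2\sum_kc_k\le Ct.$$

Here we used $\mu_k^4\le\mu_k^2$ and (11). $\square$

**Lemma 4:** $Q(1/4)\le Ct$.

*Proof:* For time-dependent polynomials, define the forms

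$$(\varphi,\psi)_0=\int E\langle\varphi,\psi\rangle,\qquad(\varphi,\psi)_1=\int\sum_j\omega_jE\langle D_j\varphi,D_j\psi\rangle,$$

$$(\varphi,\psi)_2=\int\sum_{j,k}\omega_j\omega_kE\langle D_jD_k\varphi,D_jD_k\psi\rangle.$$

Put

$$T=(u,u)_2,\qquad R=\int s\sum_j\omega_jE\|D_jNu\|^2,\qquad\mathcal E=t+\sqrt{tQ}+\sqrt{tR}.$$

Apply (8) with $\psi=Nu$, multiply by $\omega_j$, sum and integrate. For $\varphi\in\{u,w\}$, Cauchy–Schwarz and Lemma 3 give

$$\big|(\varphi,Nu)_1-(N\varphi,Nu)_0\big|\le\sqrt{I_1Q}+\sqrt{I_2R}\le C\mathcal E.\tag{14}$$

We first bound $Q$ in terms of $T$. The function $\sum_j\omega_jE\|D_ju\|^2$ vanishes at $s=0$ and at infinity. Integrating its derivative by (10) gives

$$2(u,Nu)_1=\theta T+\int\sum_j\omega_j'E\|D_ju\|^2\le\theta T+2t,$$

because $E\|D_ju\|^2\le c_j$ by (11), and $\int\omega_j'=1$. With (14),

$$2Q\le\theta T+C\mathcal E.\tag{15}$$

We next bound $T$ in terms of $Q$. Each $\omega_j$ is nondecreasing. So (9), followed by the substitution $s'=4s$, gives

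$$(v,v)_2\le T/4,\qquad\int E\|N_{4s}v\|^2\le Q/4.\tag{16}$$

In particular $(u,v)_2\le T/2$, so $T/2\le(u,w)_2$.

We also have $w=\int_s^{4s}N_{s'}P_{a(s')-\theta a(s)}h\,ds'$. Cauchy–Schwarz, (9) and Fubini's theorem give

$$\int\frac1s\sum_j\omega_jE\|D_jw\|^2\le3\int_0^\infty\!\!\int_s^{4s}\sum_j\omega_j(s')E_{s'}\|D_jN_{s'}u(s')\|^2\,ds'\,ds=\frac94R .$$

Now apply (8), in coordinate $k$, to the pair $D_ju$, $D_jw$. Multiply by $\omega_j\omega_k$, sum and integrate. This gives

$$(u,w)_2\le(w,Nu)_1+\tfrac32\sqrt{I_3(u)R}+\sqrt{I_4(u)I_4(w)}\le(Nw,Nu)_0+C\mathcal E,$$

where the last step uses (14). By (16) and the bound on $I_5$,

$$(Nw,Nu)_0=Q-(Nv,Nu)_0\le\tfrac32Q+C\sqrt{tQ}.$$

Thus $T\le3Q+C\mathcal E$. Since $\theta\le1/2$, substitution in (15) gives $Q\le C\mathcal E$.

It remains to remove $R$. The second identity in (10), together with (7), shows that

$$Q'(\theta)=\int\sum_ja_jE\|D_jNu\|^2\ge R/2.$$

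After absorbing $\sqrt{tQ}$, we have a universal constant $C_1$ such that

$$Q\le C_1\big(t+\sqrt{tQ'}\big)\qquad\text{on }[1/4,1/2].$$

Suppose that $Q(1/4)>2C_1t$. Since $Q$ is nondecreasing, $Q'/Q^2\ge1/(4C_1^2t)$ on the whole interval. Integration gives $1/Q(1/4)\ge1/(16C_1^2t)$. In either case, $Q(1/4)\le Ct$. $\square$

This completes the proof of Theorem 1.

We now compare with (1), using squared lengths as Turney does in his Theorems 7 and 12. Let $\Phi_c$, $\Phi_t$ and $\Phi_s$ be the expected squared lengths of $e_c$, $e_t$ and $e_s$. His argument gives $\Phi_c\le\Phi_t+\Phi_s+2\sqrt{\Phi_t\Phi_s}$. An elementary calculation shows that the center supplied by Theorem 1 obeys a smaller bound.

**Theorem 2:** In Turney's setting, with squared loss and $E\|m(y_1)\|^2<\infty$,

$$\Phi_c=\Phi_t+E\Delta,\qquad|E\Delta-\Phi_s|\le\sqrt{2\Phi_t\Phi_s}.$$

The constant $\sqrt2$ cannot be reduced.

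*Proof:* Each $g_i$ changes sign under a swap, so it has mean zero. This gives the identity. Expanding squares, with $m=m(y_1)$,

$$\Phi_c-\Phi_t=2\operatorname{tr}\operatorname{Cov}(m,y_1),\qquad\Phi_s=2\operatorname{tr}\operatorname{Cov}(m,m).$$

The difference is $-2\operatorname{tr}\operatorname{Cov}(m,e_t)$, whose absolute value is at most $2\sqrt{\Phi_s/2}\sqrt{\Phi_t}$. Equality holds for $m(y)=f+\alpha(y-f)$. $\square$

## 3 Linear Regression

Let the $n\times r$ matrix $A$ have orthonormal columns spanning the regression space, and let $A_i$ be its rows. We allow a nonlinear adjustment of the least-squares coefficients, such as smooth shrinkage:

$$m(y)=A\,\chi(A^{\mathrm T}y).$$

Assume that the Jacobian $\chi'$ has operator norm at most one and is $\kappa$-Lipschitz in that norm. Ordinary regression is the case where $\chi$ is the identity.

**Theorem 3:** Let $\delta=y_1-y_2$, and suppose that $|\delta_i|\le b$ for every $i$. Put $\varepsilon=\kappa b\,(r\sum_i\|A_i\|^4)^{1/2}$. Then $\Delta=\sum_i\delta_i(m_i-m_i^{(i)})$, and for $p\ge2$,

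$$\Big\|\,\|e_c\|^2-\|e_t\|^2-\sigma^2\big(\|z_2\|^2-\|z_1\|^2\big)-\Delta\Big\|_{L^p}\le Cb\sqrt p\,\big\|\,\|m-f\|\,\big\|_{L^p}+Cb^2\big(\sqrt{pr}+(1+\varepsilon)p\big).$$

*Proof:* Use the loss $(m_i-\zeta)^2-(f_i-\zeta)^2$. Then $\Gamma_i=2\delta_i(m_i-f_i)$, which gives $\Delta$, and $g_i=\delta_i(m_i+m_i^{(i)}-2f_i)$. If $\bar m$ is the average of $m$ over all swaps, then $B\le2b\|\bar m-f\|$. Jensen's inequality bounds its $L^p$ norm as required.

For $i\ne j$, integrating $\chi'$ along segments gives

$$M_{ij}=\delta_i\delta_j\big((A\chi'(A^{\mathrm T}y_1)A^{\mathrm T})_{ij}+\rho_{ij}\big),\qquad|\rho_{ij}|\le\tfrac12\kappa b\|A_i\|\|A_j\|\big(\|A_i\|+\|A_j\|\big).$$

These bounds on $\rho_{ij}$ form a fixed matrix of Frobenius norm at most $\varepsilon$. The matrix $A\chi'A^{\mathrm T}$ has operator norm at most one, and its $j$-th column has length at most $\|A_j\|$. Deleting the diagonal at most doubles the operator norm. Since $\sum_j\|A_j\|^2=r$, we get $K_q\le b^2(\sqrt r+\varepsilon)$ and $L_q\le b^2(2+\varepsilon)$. Apply Theorem 1. $\square$

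The term $\sigma^2(\|z_2\|^2-\|z_1\|^2)$ cancels when two models are compared. For ordinary regression, $E\Delta=2\sigma^2r$, which is Turney's penalty. In that linear case the fluctuation bound also follows from the Hanson–Wright inequality. Theorem 3 shows that the order $\sqrt{pr}+p$ survives nonlinear adjustment whenever $\varepsilon$ is bounded.

## 4 Instance-Based Learning

Turney's algorithm $m_2$ averages the outputs of the $k$ most similar instances, with weights proportional to similarity. Thus $m(y)=Wy$, where each row of $W$ is a probability vector whose largest entry is on the diagonal. He conjectured that $m_2$ meets the hypotheses of his Theorem 12, which would give $\Phi_c=\Phi_t+\Phi_s$. A direct calculation decides the question.

**Theorem 4:** For such a matrix $W$,

$$\Phi_c-\Phi_t-\Phi_s=2\sigma^2\sum_{i,j}W_{ij}(W_{ii}-W_{ij})\ge0 .$$

If $\sigma>0$, equality holds exactly when the nonzero weights within each row are equal.

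*Proof:* Here $\Delta=\sum_iW_{ii}\delta_i^2$, so $E\Delta=2\sigma^2\sum_iW_{ii}$. Also $\Phi_s=2\sigma^2\sum_{i,j}W_{ij}^2$. Use Theorem 2 and $\sum_jW_{ij}=1$. $\square$

With distinct inputs and a reasonable similarity measure in Turney's sense, the diagonal weight is strictly largest. The conjecture therefore fails as soon as a second neighbor receives positive weight. For straight averages, the identity $\Phi_c=\Phi_t+\Phi_s$ is true.

## 5 Application

Theorem 1 does not require the testing inputs to repeat the training inputs, since $Z_i$ may include both an input and an output. It also covers leave-one-out and multi-fold cross-validation. There the model scored at position $i$ is built without $Z_i$, so $\Delta=0$.

We may also average out the testing set.

**Theorem 5:** Let $Z$ have independent coordinates, let $Z'$ be an independent copy, and let the losses lie in $[0,b]$. Put $\mathrm{Risk}=E(\mathrm{Err}_c\mid Z)$. For $p\ge2$,

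$$\big\|\mathrm{Risk}-\mathrm{Err}_t-E(\Delta\mid Z)\big\|_{L^p}\le C\big(b\sqrt{pn}+\sqrt p\,\|K_{2p}\|_{L^p}+p\,\|L_{2p}\|_{L^p}\big).\tag{17}$$

In particular, suppose that $\|\ell_i(Z;\zeta)-\ell_i(Z^{(j)};\zeta)\|_{L^{2p}}\le\gamma$ for all $i,j$ and for $\zeta\in\{Z_i,Z_i'\}$. Then

$$\|\mathrm{Risk}-\mathrm{Err}_t\|_{L^p}\le C\big(b\sqrt{pn}+pn\gamma\big).\tag{18}$$

*Proof:* Theorem 1, conditional Jensen and $B\le b\sqrt n$ give (17). Under the additional assumption, (2) and swap invariance give $\|\Delta\|_{L^p}\le n\gamma$ and $\|M_{ij}\|_{L^{2p}}\le\gamma$. Minkowski's inequality gives $L_{2p}\le[\|M\|_F]_{2p}\le K_{2p}$ and $\|K_{2p}\|_{L^{2p}}\le n\gamma$. $\square$

## 6 An Example

Take squared loss and the data $y_1=x$, $y_2=-x$, with $x\in\{-1,1\}^n$. Let

$$m_i(y)=\alpha(Wy)_i+\lambda/\sqrt n,\qquad\alpha,\lambda\ge0 .$$

Then $B=4\lambda$ and $M_{ij}=4\alpha x_ix_jW_{ij}$ for $i\ne j$. The remainder in (3) is

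$$F=4\alpha\sum_{i\ne j}W_{ij}x_ix_j+\frac{4\lambda}{\sqrt n}\sum_ix_i .$$

First let $W$ average within $r$ clusters of size $k$. This is both a regression with $r$ terms and a $k$-nearest-neighbor rule. As $k\to\infty$, we have $K_q\to4\alpha\sqrt r$ and $L_q\to4\alpha$. Under uniform swaps, $F/4$ converges in law to

$$\alpha(\|G\|^2-r)+\lambda G_1,$$

where $G$ is standard normal in $\mathbb R^r$.

The first term is even in $G$ and the second is odd, so the $L^p$ norm of the sum is at least that of either term. By the standard moments of chi-squared and normal variables, it is at least a constant times $\alpha(\sqrt{pr}+p)+\lambda\sqrt p$. Fatou's lemma now shows that all three terms of (3) are attained together, up to a universal constant, for every $p$, $r$, $\alpha$ and $\lambda$.

Next take $\alpha=1$, $\lambda=0$ and $W=(I+S/\sqrt n)/2$, where $S$ is a symmetric Sylvester–Hadamard matrix. This is an orthogonal projection, so it is again a linear regression. We have $K_q\le2\sqrt n$ and $L_q\le4$. Theorem 1 gives $[F]_p\le C\sqrt{pn}$ for $2\le p\le n$.

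Replace every entry of $W$ by its absolute value. This leaves $B$ and every $|M_{ij}|$ unchanged. But now

$$F=2\sqrt n\,\Big(\frac1n\Big(\sum_ix_i\Big)^2-1\Big),$$

and $[F]_p$ has order $p\sqrt n$ for large $n$. Any bound that sees only the magnitudes of the influences must therefore lose a factor of order $\sqrt p$ on the projection.

## 7 Related Work

The covariance formula used in Theorem 2 is classical; see Efron (2004). Theorems 2 and 4 are short consequences of it. The contribution of this paper is Theorem 1.

High-probability bounds under uniform stability were developed by Bousquet and Elisseeff (2002), Feldman and Vondrák (2019), and Bousquet *et al.* (2020). The last of these gives (18) with an extra factor $\log n$ in the stability term, assuming a worst-case bound $\gamma$. Yuan and Li (2023) extended this near-optimal rate to moment assumptions. Nguyen-Cung and Nguyen (2026a) removed the logarithm under the worst-case assumption. Inequality (18) needs neither the logarithm nor the worst-case assumption, and it uses only the crudest bound on $L_q$.

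The closest result is Theorem 1 of Nguyen-Cung and Nguyen (2026b). It concerns a sum of functions of independent variables, where the $i$-th function has mean zero given $Z_i$, and also given all the other variables. If changing $Z_j$ never changes the $i$-th function by more than $\Omega_{ij}$, for $j\ne i$, the sum has $L^p$ norm at most $15p\|\Omega\|_F$.

When the losses obey such worst-case bounds, $|M_{ij}|\le\Omega_{ij}$. The instability terms in (17) are then at most a constant times $\sqrt p\,\|\Omega\|_F+p\|\Omega\|_{\rm op}$. Section 6 shows that Theorem 1 goes further than any estimate in terms of $\Omega$ can. On the other hand, their theorem allows values in a Hilbert space and has an explicit constant. Ours is for real-valued losses.

For linear $h$, inequality (3) is the Hanson–Wright inequality for random signs (Hanson and Wright, 1971; Rudelson and Vershynin, 2013). Nonlinear extensions such as that of Götze *et al.* (2018) use second differences of the whole sum $F$. These contain $\sum_ix_i\partial_j\partial_kh_i$ and can be much larger than $J$. For $h_i=\prod_{j\ne i}x_j$, they are larger by a factor of $n$.

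In Gaussian space, the counterpart of $F$ is the divergence of a vector field. Exponential estimates for it follow from change-of-variables formulas (Üstünel and Zakai, 2000). Chen *et al.* (2026) prove a sharp moment inequality in which the derivative is measured in Frobenius norm. Theorem 1 requires neither Gaussian data nor a differentiable algorithm.

Several tools in the proof are borrowed. Conditioning on pairs and randomizing the swaps is the ghost-sample method, as used by Steinke and Zakynthinou (2020) and Nguyen-Cung and Nguyen (2026a). The quantity $Q$ is a semigroup square function in the tradition of Stein (1970). Passing from a square function to a tail bound follows the idea of Chang *et al.* (1985). Controlling conditional means through random erasure and a chain rule is familiar in information theory (Montanari, 2008).

## 8 Future Work

The quantity $K_q$ takes the $q$-th moment of each column before summing. We do not know whether it can be replaced in (3) by the smaller $[\|M\|_F]_q$. The present proof chooses each erasure rate in advance, so it cannot follow a long column whose position depends on the swaps.

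It would also be useful to replace the moment $2p$ by $p$ and to find good constants. Finally, $\Delta$ and $M$ involve both sets of examples. Estimating them from the training set alone is a separate problem.

## 9 Conclusion

Instability affects cross-validation error in three ways. The effect of each example on its own loss sets the center of the gap between testing and training. The column lengths of the instability matrix, together with the sampling scale, control moderate deviations from that center. The operator norm of the matrix controls large deviations. This description holds for every algorithm, and none of the three terms in the bound can be reduced in order.
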